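# Subcubic Arc-Consistent Encodings for Pseudo-Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell and Mayer-Eichberger showed that a Pseudo-Boolean inequality with $n$ variables and largest coefficient $a_{max}$ has a generalized arc-consistent SAT encoding with $\mathcal O(n^3\log a_{max})$ clauses. Manthey, Philipp and Steinke lowered this to $\mathcal O(n^2\log^2 n\log a_{max})$. When the coefficients are large, both bounds are at least cubic in $n$.

We construct, in polynomial time, a generalized arc-consistent encoding with
$$\mathcal O\big(\min\{t,\sqrt n\}\cdot n\log n\,\log(n\,a_{max})\big)$$
clauses of at most three literals, where $t$ is the number of different bit lengths among the coefficients. It follows that an encoding with $\mathcal O(n^{5/2}\log^2 n)$ clauses exists for every Pseudo-Boolean inequality, whatever its coefficients. For coefficients of one common bit length between $\log n$ and $n/3$, the total length of the encoding is worst-case optimal up to a factor $\mathcal O(\log^2 n)$, even among encodings with no propagation guarantee.

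## 1. Introduction

This paper concerns Pseudo-Boolean (PB) constraints $a_1x_1+\cdots+a_nx_n\le K$, where the $x_i$ are 0/1 variables and the $a_i$ are positive integers. Any linear inequality over 0/1 variables can be brought to this form by negating variables (Eén & Sörensson, 2006). When such a constraint is translated into clauses, one wants the translation to be small and *generalized arc-consistent* (GAC): unit propagation should set to false every variable whose coefficient no longer fits.

Bailleux, Boufkhad, and Roussel (2009) gave the first polynomial GAC encoding. Abío et al. (2012) obtained one with $\mathcal O(n^3\log a_{max})$ clauses from decision diagrams. The best general bound we know of in the literature is $\mathcal O(n^2\log^2n\log a_{max})$, due to Manthey, Philipp, and Steinke (2014). These encodings split the coefficients into powers of two, which causes the following difficulty.

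**Example 1.** *Take $7x_1+6x_2+5x_3\le 11$ and let $x_3$ be true. Six units remain, so $x_1$ must be false. But each summand of $7=4+2+1$ fits on its own, so reasoning about the summands one at a time detects nothing.*

The usual remedy is to build, for each $i$, a separate test for the constraint with $x_i$ set to true. This multiplies the size by $n$. We show that a whole group of variables can be served for the price of one test. This works for any group of $\sqrt n$ variables when the coefficients are long, and for a group of any size whose coefficients have the same bit length.

**Theorem 2.** *Let $C$ be a PB constraint with $n\ge2$ variables whose coefficients have $t$ different bit lengths. Then $C$ has a consistent and GAC encoding with*
$$\mathcal O\big(\min\{t,\sqrt n\}\cdot n\log n\,\log(n\,a_{max})\big)$$
*clauses of at most three literals. It can be built in time polynomial in the binary size of $C$.*

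The bound is never larger than $\mathcal O(n^{3/2}\log n\log(n\,a_{max}))$. So it saves at least a factor of order $\sqrt n$ over the bound of Manthey et al., and it stays linear in the length of the coefficients.

**Main contributions and organization of this paper:**

- Section 3: A reduction of GAC encodings to monotone circuits, called detectors, that may read the literals propagated earlier.
- Section 4: A detector for any $g$ variables, based on a decomposition of the coefficients in which smaller coefficients have low digits at least as large.
- Section 5: A detector of size $\mathcal O(n\log n\log(n\,a_{max}))$ for all the variables whose coefficients have a given bit length.
- Subsection 6.1: The proof of Theorem 2, and the existence of GAC encodings with $\mathcal O(n^{5/2}\log^2n)$ clauses for arbitrary coefficients.
- Subsection 6.2: A lower bound on the number of literals, which is within $\mathcal O(\log^2 n)$ of Theorem 2 when $t=1$ and the bit length is between $\log n$ and $n/3$.
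- Section 7: A comparison with earlier encodings, and the origin of the tools we use.

## 2. Preliminaries

A *partial assignment* is a set of literals with no complementary pair. *Unit propagation* repeatedly adds a literal $u$ when some clause contains $u$ and all its other literals are false. A CNF formula *encodes* $C$ if the restrictions of its models to $x_1,\dots,x_n$ are exactly the models of $C$. Let $A$ range over the partial assignments to $x_1,\dots,x_n$.

- The encoding is *consistent* if unit propagation reaches a conflict from every $A$ that does not extend to a model of $C$.
- It is *GAC* if unit propagation yields $\overline x_i$ whenever $A$ extends to a model of $C$ and $A\cup\{x_i\}$ does not.

We assume $a_1\ge\cdots\ge a_n$. We also assume $0\le K<\sum_l a_l$, as otherwise $C$ is constant. A total assignment is identified with the set $Y$ of indices of its true variables. We write $a(Y)=\sum_{l\in Y}a_l$ and $Y+i=Y\cup\{i\}$, and call $Y$ a *solution* if $a(Y)\le K$.

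Logarithms are binary, and $\mathrm{bit}_j(z)$ is the coefficient of $2^j$ in the binary expansion of $z$. The bracket $[\varphi]$ is 1 if $\varphi$ holds and 0 otherwise. Parities are added and subtracted modulo 2.

Let $L$ be the least integer with $\sum_l a_l<2^L$, so that $\log n<L\le\log(n\,a_{max})+1$. Put $\kappa=2^L-K-1$. Then $0\le\kappa<2^L$, and
$$Y\text{ is a solution}\iff a(Y)+\kappa<2^L. \tag{1}$$

A *circuit* is an acyclic network of binary AND and OR gates whose inputs are the constants 0 and 1 and the $2n$ literals. We regard the inputs as gates too. *Under* a partial assignment $A$, an input literal has value 1 if it belongs to $A$, and 0 otherwise. Thus both literals of an unassigned variable have value 0.

## 3. Detectors and Counters

In this section we reduce the problem to the construction of circuits, and collect the arithmetic that these circuits will need.

### 3.1 From Detectors to GAC Encodings

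If the coefficient of $x_i$ does not fit, then neither does that of any earlier variable that is not yet true. A test for $x_i$ may therefore wait until all earlier variables have a value.

**Definition 3.** *Let $G\subseteq\{1,\dots,n\}$. A* challenge *for $G$ is a pair $(X,i)$ such that $X$ is a solution, $i\in G\setminus X$, and $X+i$ is not a solution. We evaluate a circuit* under the challenge *by using the partial assignment*
$$\{x_l: l\in X\}\ \cup\ \{\overline x_l: l\in G\setminus X,\ l<i\}.$$
*A* detector *for $G$ is a circuit with outputs $o_i$, for $i\in G$, such that*

- *(D1) $o_i=0$ under every solution that contains $i$;*
- *(D2) $o_i=1$ under every challenge $(X,i)$.*

**Proposition 4.** *Suppose $\{1,\dots,n\}$ is partitioned into groups that have detectors with $s$ gates in total. Then $C$ has a consistent and GAC encoding with $\mathcal O(s+n)$ clauses of at most three literals.*

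*Proof.* Introduce a variable for each gate that is not a literal. For $w=u\wedge v$ add the clause $u\wedge v\to w$. For $w=u\vee v$ add $u\to w$ and $v\to w$. Fix the constants by unit clauses, and add $o_i\to\overline x_i$ for each $i$.

By (D1), every solution extends to a model, in which each gate gets its value in the circuit. Also, unit propagation from a partial assignment derives every gate that has value 1 under it.

Let $X$ be the set of true variables of a partial assignment $A$, and suppose $X$ is a solution. We show by induction on $i$ that $\overline x_i$ is obtained whenever $X+i$ is not a solution. If $l<i$ and $l\notin X$, then $a_l\ge a_i$. So $X+l$ is not a solution, and $\overline x_l$ is obtained by the induction hypothesis. All literals of the challenge $(X,i)$ are now available, and (D2) gives $o_i$ and then $\overline x_i$. This proves GAC.

If $X$ is not a solution, choose a maximal solution $X_0\subset X$ and an index $i\in X\setminus X_0$. The literals $x_l$ with $l\in X_0$ already propagate $\overline x_i$, so $A$ leads to a conflict. This proves consistency. It also shows that no model of the clauses violates $C$. □

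### 3.2 Counters and Carries

A *counter* with integer range $[\alpha,\beta]$ is a list of $\beta-\alpha$ gates, with repetitions allowed. Its value is $\alpha$ plus the number of entries equal to 1. We write $Z(Y)$ for the value of $Z$ under a total assignment $Y$. A counter that reads only positive literals has value $Z(X)$ under a challenge $(X,i)$.

We use the theorem of Ajtai, Komlós, and Szemerédi (1983) that sorting networks on $R$ inputs with $\mathcal O(R\log R)$ comparators can be built in polynomial time. On bits, a comparator is one AND gate and one OR gate.

**Lemma 5.** *Let $Z,Z'$ be counters with ranges inside $[-R,R]$, where $R\ge 2$. Let $e$ be a gate and let $\phi:\mathbb Z\to\mathbb Z$ be nondecreasing. With $\mathcal O(R\log R)$ further gates one obtains gates $[Z\ge v]$ for all $v$, and counters for $Z+Z'$, $\phi(Z)$ and $\max\{Z,Z'\}$. If the range of $Z$ is nonnegative, the same holds for $e\cdot Z$.*

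*Proof.* A sum is a concatenation of lists. Sorting the list of $Z$ gives the gates $[Z\ge v]$. Each $[\phi(Z)\ge v]$ is one of these gates or a constant. For the last two operations take the gates $[Z\ge v]\vee[Z'\ge v]$ and $e\wedge[Z\ge v]$. □

Besides halving and multiplication by a nonnegative constant, we need three nondecreasing functions:

- $\mathrm{up}_b(z)=z+[z\not\equiv b \pmod 2]$;
- $\mathrm{down}_b(z)=z-[z\not\equiv b\pmod 2]$;
- $\mathrm{cl}_R(z)$, the point of $[-R-1,0]$ nearest to $z$.

The next lemma splits the comparison (1) at any binary position.

**Lemma 6.** *Let $D_0,\dots,D_{L-1}$ be integers in $[0,R]$, and put $D=\sum_j2^jD_j$. Define*
$$Z_0=0,\quad Z_{j+1}=\Big\lfloor\frac{Z_j+D_j}2\Big\rfloor,\qquad T_L=-1,\quad T_j=\mathrm{cl}_R(2T_{j+1}+D_j).$$
*Then $Z_L=\lfloor D/2^L\rfloor$, and for every $0\le j<L$,*
$$D\ge2^L\iff Z_{j+1}+T_{j+1}\ge0\iff Z_j+D_j+2T_{j+1}\ge0 .$$

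*Proof.* By induction, $Z_j=\lfloor\sum_{k<j}2^{k-j}D_k\rfloor$ and $0\le Z_j\le R$. This gives the first claim, and the first equivalence for $j=L-1$. The second equivalence holds for every $j$ because $T_{j+1}$ is an integer. Since $0\le Z_j\le R$, we have $Z_j+z\ge0$ if and only if $Z_j+\mathrm{cl}_R(z)\ge0$. So the rightmost condition is equivalent to $Z_j+T_j\ge0$, and downward induction finishes the proof. □

Note that $Z_j$ depends only on the digits below position $j$, and $T_j$ only on the others. If the $D_j$ are counters, all the $Z_j$ and $T_j$ together cost $\mathcal O(LR\log R)$ gates.

Both detectors treat the variables outside their group $G$ in ordinary binary, through the counters
$$B_j=\mathrm{bit}_j(\kappa)+\sum_{l\notin G}\mathrm{bit}_j(a_l)\,x_l\qquad(0\le j<L).$$
For nonempty $G$, these have range inside $[0,n]$.

## 4. A Detector for a Small Group

Let $G$ be any group of $g\ge1$ variables, renamed $1,\dots,g$ in their original order. Multiplying $C$ by $2g$ changes neither solutions nor challenges, so we assume $a_l\ge2g$ for all $l$. In this section $L$, $\kappa$ and $B_j$ refer to the multiplied constraint. We still have $L=\mathcal O(\log(n\,a_{max}))$.

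The idea is to add the low digits of the first unassigned variable to the carries in advance. A monotone circuit cannot withdraw these digits if that variable turns out to be false. We therefore choose digits that never have to be withdrawn.

### 4.1 A Monotone Coefficient Decomposition

**Example 7.** *The coefficients $53,50,27$ can be written as*
$$53=1+0\cdot2+1\cdot4+\mathbf 6\cdot8,\qquad 50=2+0\cdot2+2\cdot4+\mathbf 5\cdot8,\qquad 27=3+0\cdot2+\mathbf 6\cdot4 .$$
*Each has one leading digit, shown in bold. Below the leading position, the digits never decrease from one coefficient to the next.*

For $l\in G$ define the *leading position* $\lambda(l)$ by $2g\cdot2^{\lambda(l)}\le a_l<4g\cdot2^{\lambda(l)}$. Then $0\le\lambda(l)<L$, and $\lambda$ is nonincreasing. With $a_0=0$, put
$$\delta_j(\theta)=\mathrm{bit}_j\big((a_\theta-a_{\theta-1})\bmod 2^L\big),\qquad q_j(l)=\sum_{\theta=1}^l\delta_j(\theta)\in[0,g].$$
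The differences telescope, so $\sum_{j<\lambda(l)}2^jq_j(l)\equiv a_l\pmod{2^{\lambda(l)}}$. This sum is nonnegative and less than $g\,2^{\lambda(l)}$. Hence
$$a_l=\sum_{j<\lambda(l)}2^jq_j(l)+2^{\lambda(l)}h_l\qquad\text{for an integer } h_l \text{ with } g\le h_l<4g. \tag{2}$$

Let $G_j=\{l\in G:\lambda(l)\ge j\}$, which is an initial segment of $G$, and let $E_j=G_j\setminus G_{j+1}$. Define the counters
$$V_j=\sum_{l\in G_{j+1}}q_j(l)\,x_l,\qquad H_j=\sum_{l\in E_j}h_l\,x_l,\qquad D_j=B_j+V_j+H_j .$$
By (2), $\sum_j2^jD_j(Y)=a(Y)+\kappa$. Let $Z_j$ and $T_j$ be the counters of Lemma 6 for these digits, with $R=n+4g^2$.

### 4.2 Anticipating One Variable

Write $p_j(Y)=|Y\cap G_j|\bmod2$. We build two versions of each carry, one for each guess of this parity. A version whose guess is wrong counts one more variable in advance.

First define gates $\pi_0^0=1$, $\pi_0^1=0$ and, for $1\le\theta\le g$,
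$$\pi_\theta^b=(\pi_{\theta-1}^b\wedge\overline x_\theta)\vee(\pi_{\theta-1}^{1-b}\wedge x_\theta).$$
Thus $\pi_\theta^b=1$ exactly when $x_1,\dots,x_\theta$ are all assigned and the number of true ones has parity $b$.

For $\theta\in G_{j+1}$ let $N_{j,\theta}=\sum_{l\in G_{j+1},\,l\ge\theta}x_l$. Exchanging the order of summation gives $V_j=\sum_{\theta\in G_{j+1}}\delta_j(\theta)N_{j,\theta}$. For $s\in\{0,1\}$ put
$$N^s_{j,\theta}=\max\big\{N_{j,\theta},\ \ \pi^0_{\theta-1}\cdot\mathrm{up}_{s}(N_{j,\theta}),\ \ \pi^1_{\theta-1}\cdot\mathrm{up}_{s-1}(N_{j,\theta})\big\},\qquad V_j^s=\sum_{\theta\in G_{j+1}}\delta_j(\theta)N^s_{j,\theta}.$$
Clearly $V_j^s\ge V_j$ under every partial assignment.

**Lemma 8.**

1. *Under a total assignment $Y$, we have $V_j^s\le V_j(Y)+g\,[s\ne p_{j+1}(Y)]$.*
2. *Under a challenge $(X,i)$ with $i\in G_{j+1}$, we have $V_j^s\ge V_j(X+i)$ for $s=p_{j+1}(X+i)$.*

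*Proof.* Suppose $x_1,\dots,x_{\theta-1}$ are assigned, with parity $b$. The true variables of $G_{j+1}$ then have parity $b+N_{j,\theta}$. So $N^s_{j,\theta}$ equals $N_{j,\theta}$ if this parity is $s$, and $N_{j,\theta}+1$ otherwise. Summing over at most $g$ values of $\theta$ gives the first point.

For the second point, the same observation applies to every $\theta\le i$ and gives $N^s_{j,\theta}=N_{j,\theta}(X)+1=N_{j,\theta}(X+i)$. For $\theta>i$ we have $N^s_{j,\theta}\ge N_{j,\theta}(X)=N_{j,\theta}(X+i)$. □

The excess caused by a wrong guess must not reach a version whose guess is right. The leading digits are large enough to pay a penalty that cancels it. For $u\in\{0,1\}$ let
$$H_j^u=\sum_{l\in E_j}(h_l-g)\,x_l+g\cdot\mathrm{down}_u\Big(\sum_{l\in E_j}x_l\Big).$$
This is a counter because $h_l\ge g$. Its value is $H_j$ if the true variables of $E_j$ have parity $u$, and $H_j-g$ otherwise. Now set $Z_0^0=Z_0^1=0$ and
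$$Z_{j+1}^s=\left\lfloor\frac12\Big(B_j+V_j^s+\max_{r\in\{0,1\}}\big(Z_j^r+H_j^{r-s}\big)\Big)\right\rfloor. \tag{3}$$

**Lemma 9.**

1. *Under a total assignment $Y$, we have $Z_j^s\le Z_j(Y)+g\,[s\ne p_j(Y)]$ for all $j$ and $s$.*
2. *Under a challenge $(X,i)$, we have $Z_j^s\ge Z_j(X+i)$ for $j\le\lambda(i)$ and $s=p_j(X+i)$.*

*Proof.* Both points hold for $j=0$. We pass from $j$ to $j+1$.

1. Fix $r$ and $s$, and let $\varepsilon=[r\ne p_j(Y)]$ and $\varepsilon'=[s\ne p_{j+1}(Y)]$. The parity of $|Y\cap E_j|$ is $p_j(Y)-p_{j+1}(Y)$, so $H_j^{r-s}=H_j(Y)-g\,[\varepsilon\ne\varepsilon']$. By the induction hypothesis and Lemma 8,
$$B_j+V_j^s+Z_j^r+H_j^{r-s}\le Z_j(Y)+D_j(Y)+g\big(\varepsilon+\varepsilon'-[\varepsilon\ne\varepsilon']\big).$$
The last term equals $2g\varepsilon\varepsilon'\le2g\varepsilon'$. Maximizing over $r$ and halving gives $Z^s_{j+1}\le Z_{j+1}(Y)+g\varepsilon'$.

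2. Let $j<\lambda(i)$, so that $i\in G_{j+1}$ and $i\notin E_j$. Take $s=p_{j+1}(X+i)$ and $r=p_j(X+i)$. Then $H_j^{r-s}=H_j(X+i)$ and $B_j=B_j(X+i)$. By the induction hypothesis and Lemma 8, the sum in (3) is at least $Z_j(X+i)+D_j(X+i)$. □

**Proposition 10.** *Every group of $g$ variables has a detector with*
$$\mathcal O\big((g+\log(n\,a_{max}))\,(n+g^2)\log n\big)$$
*gates.*

*Proof.* Let $i\in G$ and $j=\lambda(i)$. Define $\widehat Z_i^s$ by the right-hand side of (3), using fresh copies of $H_j^0$ and $H_j^1$ in which $x_i$ is replaced by the constant 1. The counters $B_j$, $V_j^s$ and $Z_j^r$ are not copied. Put
$$o_i=\bigvee_{s\in\{0,1\}}\Big(\pi^s_{|G_{j+1}|}\wedge\big[\widehat Z_i^s+T_{j+1}\ge0\big]\Big).$$

Consider a solution $Y$ that contains $i$. The replacement changes nothing, and only the term with $s=p_{j+1}(Y)$ can be 1. For this $s$, Lemma 9 gives $\widehat Z_i^s\le Z_{j+1}(Y)$. By (1) and Lemma 6, $Z_{j+1}(Y)+T_{j+1}(Y)<0$. This proves (D1).

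Now consider a challenge $(X,i)$, and let $s=p_{j+1}(X+i)$ and $r=p_j(X+i)$. All elements of $G_{j+1}$ precede $i$, so $\pi^s_{|G_{j+1}|}=1$ and $V_j^s\ge V_j(X)=V_j(X+i)$. The copy of $H_j^{r-s}$ has value $H_j(X+i)$, and $Z_j^r\ge Z_j(X+i)$ by Lemma 9. Hence $\widehat Z_i^s\ge Z_{j+1}(X+i)$. Moreover $T_{j+1}(X)=T_{j+1}(X+i)$, because $a_i$ has no digit above position $j$ in (2). As $X+i$ is not a solution, Lemma 6 gives $o_i=1$. This proves (D2).

It remains to count gates. Because (3) halves, the ranges of the $Z_j^s$ stay inside $[-g,\,n+6g^2]$. At each position, the counters $N^s_{j,\theta}$ cost $\mathcal O(g^2\log n)$ gates in total. Apart from these, each of the $L$ positions and each of the $g$ outputs needs a constant number of applications of Lemma 5 to ranges of size $\mathcal O(n+g^2)$. □

## 5. A Detector for Coefficients of Equal Bit Length

Now let $G$ be a group of any size $m\ge1$ with $2^\lambda\le a_l<2^{\lambda+1}$ for all $l\in G$. In a challenge, no two further variables of $G$ fit together. We exploit this to avoid the quadratic term of Proposition 10.

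Rename the elements of $G$ as $0,\dots,m-1$, in their original order. Let $M$ be the power of two with $2m\le M<4m$. Add *dummy* indices $m,\dots,M-1$ with coefficient 0. They belong to no solution, and for them $x_l$ and $\overline x_l$ denote the constants 0 and 1. Let $\Omega=\{0,\dots,M-1\}$; the variables outside $G$ get names outside $\Omega$. The *checksum* of $Y$ is
$$\rho(Y)=\sum_{l\in Y\cap\Omega}l\ \bmod M .$$

**Example 11.** *Take $15x_0+13x_1+10x_2+9x_3\le24$ and $X=\{1\}$. The candidates $X+0$, $X+2$ and $X+3$ have weights $28,23,22$ and checksums $1,3,4$. So the checksum lists them in the order in which they should be tested. It also gives the solution $\{1,2\}$ the same place, namely 3, whether we reach it from $\{1\}$ or from $\{2\}$.*

We will compute the weights of all candidates, arrange them by checksum, and test them one after another on a shared chain of carries.

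A *block* is a node of the binary tree obtained by repeatedly halving the interval $\Omega$. Throughout, $Q$ and $Q'$ denote the two halves of a block $P$, in either order. The *type* of $Y$ at $P$ is $|Y\cap P|\bmod2$. Given a challenge $(X,i)$, we write $e_P$ for the type of $X$ at $P$, and $\hat e_P=1-e_P$.

### 5.1 Excluding Two New Variables

**Lemma 12.** *With $\mathcal O(nL\log n)$ gates one can build gates $\mathrm{ex}(Q,c;Q',c')$, for all sibling blocks $Q,Q'$ and parities $c,c'$, with the following properties.*

1. *The gate is 0 under every solution that has type $c$ at $Q$ and type $c'$ at $Q'$.*
2. *Under every challenge, $\mathrm{ex}(Q,\hat e_Q;Q',\hat e_{Q'})=1$.*

*Proof.* Let $N_P=\sum_{l\in P}x_l$. We build counters $\Theta_P$ such that
$$\Theta_P+N_P<0\ \text{ under solutions},\qquad\Theta_P+N_P+2\ge0\ \text{ under challenges}. \tag{4}$$

Apply Lemma 6, with $R=n+3$, to the ordinary digits $D_j=B_j+\sum_{l\in G}\mathrm{bit}_j(a_l)x_l$. Here $D_\lambda=B_\lambda+N_\Omega$. Put $\Theta=Z_\lambda+B_\lambda+2T_{\lambda+1}$. Under a solution, Lemma 6 gives $\Theta+N_\Omega<0$. In a challenge, $a(X)+2\cdot2^\lambda>a(X+i)>K$. So Lemma 6, applied to the digits of $X$ with $D_\lambda$ increased by 2, gives $\Theta+N_\Omega+2\ge0$.

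Now set $\Theta_\Omega=\mathrm{cl}_M(\Theta)$ and $\Theta_Q=\mathrm{cl}_{|Q|}(\Theta_P+N_{Q'})$. Since $N_P=N_Q+N_{Q'}$, the argument of $\mathrm{cl}$ inherits (4). If $\mathrm{cl}$ raises its argument, the result is $-|Q|-1$, and the first inequality still holds. If it lowers its argument, the result is 0, and the second still holds. Hence (4) holds for all blocks.

Finally, put
$$\mathrm{ex}(Q,c;Q',c')=\big[\Theta_P+\mathrm{up}_c(N_Q)+\mathrm{up}_{c'}(N_{Q'})\ge0\big].$$
Both properties follow from (4). The counter $\Theta_\Omega$ costs $\mathcal O(nL\log n)$ gates, and each block $P$ costs $\mathcal O(|P|\log n)$ more. The blocks contribute $\mathcal O(n\log^2n)$ in total, and $\log n<L$. □

### 5.2 Computing the Weights of the Candidates

A *word* is a pair consisting of a weight modulo $2^L$ and a checksum modulo $M$, written in binary. It has $\mathcal O(L)$ bits, and words are added componentwise. Let $F_P(Y)=\sum_{l\in Y\cap P}(a_l,l)$ and $F=F_\Omega$. Thus $F(Y)=(a(Y\cap G),\rho(Y))$.

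A *register* has two gates for each bit of a word, one asserting that the bit is 0 and one asserting that it is 1. Under a given assignment, we say that a register

- *contains* a word $w$ if all its gates that agree with $w$ are 1;
- is *within* $w$ if all its gates that disagree with $w$ are 0;
- is *full* if all its gates are 1.

The constant register $\langle w\rangle$ both contains $w$ and is within $w$. We apply $\wedge$ and $\vee$ to registers gate by gate. The disjunction of a register with a single gate $e$ means that $e$ is joined by OR to each of its gates. Note that a conjunction of registers is within $w$ as soon as one of them is, and contains $w$ if all of them do.

To add two registers, take a binary adder and compute each of its gates together with the complement, using De Morgan's laws. This takes $\mathcal O(L)$ AND and OR gates, and maps $\langle w\rangle,\langle w'\rangle$ to $\langle w+w'\rangle$. By monotonicity, if the operands contain $w$ and $w'$, then their sum contains $w+w'$. The same holds for "within".

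For $b\in\{0,1\}$, let $\mathrm{In}^b_{\{l\}}=\langle b\cdot(a_l,l)\rangle$ and $\mathrm{Out}^b_\Omega=\langle(0,0)\rangle$. Define the remaining registers by
$$\mathrm{In}_P^b=\bigwedge_{c+c'=b}\Big(\big(\mathrm{In}_Q^c+\mathrm{In}_{Q'}^{c'}\big)\vee\mathrm{ex}(Q,c;Q',c')\Big),$$
$$\mathrm{Out}_Q^c=\bigwedge_{c'\in\{0,1\}}\Big(\big(\mathrm{Out}_P^{c+c'}+\mathrm{In}_{Q'}^{c'}\big)\vee\mathrm{ex}(Q,c;Q',c')\Big).$$

**Lemma 13.** *For every block $P$:*

1. *Under a solution $Y$ of type $b$ at $P$, the register $\mathrm{In}_P^b$ is within $F_P(Y)$, and $\mathrm{Out}_P^b$ is within $F(Y)-F_P(Y)$.*
2. *Under a challenge $(X,i)$, the register $\mathrm{In}_P^{e_P}$ contains $F_P(X)$, and $\mathrm{Out}_P^{\hat e_P}$ contains $F(X)-F_P(X)$.*

*Proof.* We use induction from the leaves for $\mathrm{In}$, and then from the root for $\mathrm{Out}$. The base cases are immediate.

For the first point, consider the conjunct in which $c$ and $c'$ are the types of $Y$. Its gate $\mathrm{ex}$ is 0, and its sum is within the required word by the induction hypothesis.

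For the second point, each register in question has two conjuncts. One has $(c,c')=(\hat e_Q,\hat e_{Q'})$ and is full by Lemma 12. The sum in the other is $\mathrm{In}_Q^{e_Q}+\mathrm{In}_{Q'}^{e_{Q'}}$ or $\mathrm{Out}_P^{\hat e_P}+\mathrm{In}_{Q'}^{e_{Q'}}$, respectively. It contains the required word by the induction hypothesis. □

### 5.3 Arranging the Candidates by Checksum

We say that $Y$ *matches* $(P,b,p)$ if it has type $b$ at $P$ and $\rho(Y)\equiv p\pmod{|P|}$. For each such triple we build a register $U_P^{b,p}$. A superscript $p$ is always read modulo the size of the block. At the leaves, every gate of $U_{\{l\}}^{0,0}$ is $x_l$, and
$$U_{\{l\}}^{1,0}=\big(\mathrm{Out}^1_{\{l\}}+\langle(a_l,l)\rangle\big)\vee\overline x_l .$$

Let $|Q|=2^k$ and $0\le p<|P|$. We denote by $\mathrm{mis}(Q,c,p)$ the gate of $U_Q^{c,p}$ asserting that bit $k$ of the checksum is $1-\mathrm{bit}_k(p)$. Define
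$$U_P^{b,p}=\bigvee_{c+c'=b+1}\Big(\big(U_Q^{c,p}\vee\mathrm{mis}(Q,c,p)\big)\wedge\big(U_{Q'}^{c',p}\vee\mathrm{mis}(Q',c',p)\big)\Big).$$

**Lemma 14.**

1. *Under a solution $Y$ that matches $(P,b,p)$, the register $U_P^{b,p}$ is within $F(Y)$.*
2. *Under a challenge $(X,i)$, for every $l\in P$ the register $U_P^{\hat e_P,\,\rho(X)+l}$ contains $F(X)+(a_l,l)$. It is full if $l<i$ or $l$ is a dummy.*

*Proof.* We use induction from the leaves.

1. At a leaf $\{l\}$ with $l\notin Y$, all gates of the register are 0. If $l\in Y$, the claim follows from Lemma 13.

   At a larger block, fix a disjunct. Since $c+c'\ne b$, exactly one of $c$ and $c'$ is the type of $Y$ at its half, say $c$. Then $Y$ matches $(Q,c,p)$, so $U_Q^{c,p}$ is within $F(Y)$. Bit $k$ of $\rho(Y)$ is $\mathrm{bit}_k(p)$, and therefore $\mathrm{mis}(Q,c,p)=0$. So every disjunct is within $F(Y)$.

2. At a leaf with $l\in X$ we have $\hat e_{\{l\}}=0$, and the register is full. If $l\notin X$, it contains the stated word by Lemma 13. If moreover $l<i$ or $l$ is a dummy, then $\overline x_l=1$ and the register is full.

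   At a larger block, let $l\in Q$ and $p=(\rho(X)+l)\bmod|P|$. Since $\hat e_Q+\hat e_{Q'}=\hat e_P+1$, there is a disjunct with $(c,c')=(\hat e_Q,\hat e_{Q'})$. Let $l'=l\pm2^k$ be the index of $Q'$ that corresponds to $l$. Then $\rho(X)+l'$ agrees with $p$ modulo $2^k$ and differs from it in bit $k$. The induction hypothesis for $l'$ gives $\mathrm{mis}(Q',\hat e_{Q'},p)=1$, so the second factor of the disjunct is full. Hence $U_P^{\hat e_P,p}\ge U_Q^{\hat e_Q,p}$ gate by gate, and the induction hypothesis for $l$ applies. □

### 5.4 Testing the Candidates

Adding the same number $\tau$ to the initial carry and to every digit adds $\tau$ to every later carry. So the candidate in place $\tau$ can be tested on counters shifted by $\tau$, where the digits of the earlier candidates do no harm.

**Lemma 15.** *With $\mathcal O(nL\log n)$ further gates one can build gates $r_\Omega^{b,p}$, for $b\in\{0,1\}$ and $0\le p<M$, with the following properties.*

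1. *The gate $r_\Omega^{b,p}$ is 0 under every solution that matches $(\Omega,b,p)$.*
2. *Under a challenge $(X,i)$, we have $r_\Omega^{\hat e_\Omega,\,\rho(X+i)}=1$.*

*Proof.* We make four copies of the following construction, one for each $b\in\{0,1\}$ and each offset $\omega\in\{0,M/2\}$. For $0\le u<M$, let $S_u=U_\Omega^{b,u-\omega}$. Let $f_u$ be the conjunction of all gates of $S_0,\dots,S_{u-1}$, with $f_0=1$. Let $\sigma_{u,j}$ be the gate of $S_u$ asserting that bit $j$ of the weight is 1. Define the counters
$$J_j=\sum_{u=0}^{M-1}(f_u\wedge\sigma_{u,j}),\qquad\widetilde Z_0=\sum_{u=1}^{M-1}f_u,\qquad\widetilde Z_{j+1}=\Big\lfloor\frac{\widetilde Z_j+J_j+B_j}2\Big\rfloor .$$
Computing each $f_u$ from $f_{u-1}$ takes $\mathcal O(ML)$ gates in all. The counters have ranges of size $\mathcal O(n)$ and take $\mathcal O(nL\log n)$ gates. Marking the copies by superscripts, put
$$r_\Omega^{b,p}=\bigvee_{\omega}\Big[\widetilde Z_L^{\,b,\omega}>(p+\omega)\bmod M\Big].$$

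Suppose that, for some set $Y$ and integer $\tau$, we have $B_j=B_j(Y)$ and
$$\widetilde Z_0=\tau,\qquad J_j=\tau+\mathrm{bit}_j(a(Y\cap G))\quad\text{for all }j. \tag{5}$$
Then the numbers $\widetilde Z_j-\tau$ are the carries of Lemma 6 for the digits $B_j(Y)+\mathrm{bit}_j(a(Y\cap G))$. Therefore
$$\widetilde Z_L=\tau+\big\lfloor(a(Y)+\kappa)/2^L\big\rfloor. \tag{6}$$
By monotonicity, if (5) holds with $\le$ throughout, or with $\ge$ throughout, then so does (6).

1. Let the solution $Y$ match $(\Omega,b,p)$. Take either offset, and let $\tau=(p+\omega)\bmod M$. By Lemma 14, $S_\tau$ is within $F(Y)$. In particular it is not full, so $f_u=0$ for $u>\tau$. Also $\sigma_{\tau,j}\le\mathrm{bit}_j(a(Y\cap G))$. Thus (5) holds with $\le$, and (1) and (6) give $\widetilde Z_L\le\tau$.

2. Take $b=\hat e_\Omega$, and choose $\omega$ so that $\tau_0=(\rho(X)+\omega)\bmod M$ is less than $M/2$. Let $\tau=\tau_0+i$. As $i<M/2$, we have $\tau=(\rho(X+i)+\omega)\bmod M$.

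   The register $S_u$ is the one that Lemma 14 associates with the index $l=(u-\tau_0)\bmod M$. If $\tau_0\le u<\tau$, then $l<i$. If $u<\tau_0$, then $l>M/2$, so $l$ is a dummy. Hence $S_0,\dots,S_{\tau-1}$ are full, and $S_\tau$ contains $F(X+i)$. Thus (5) holds with $\ge$ for $Y=X+i$. Since $X+i$ is not a solution, $\widetilde Z_L\ge\tau+1$. □

It remains to send the result of the test back to the variable concerned.

**Proposition 16.** *Every group whose coefficients all have the same bit length has a detector with $\mathcal O(n\log n\log(n\,a_{max}))$ gates.*

*Proof.* Starting from the gates of Lemma 15, define for each half $Q$ of a block $P$
$$r_Q^{c,p'}=\bigwedge_{c'\in\{0,1\}}\ \bigwedge_{\substack{0\le p<|P|\\ p\equiv p'\ (\mathrm{mod}\ |Q|)}}\Big(r_P^{c+c',p}\vee\mathrm{ex}(Q,c;Q',c')\vee\mathrm{mis}(Q,c,p)\Big).$$
This conjunction has four conjuncts. Put $o_i=r_{\{i\}}^{1,0}$.

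We claim that $r_Q^{c,p'}=0$ under every solution $Y$ that matches $(Q,c,p')$. Consider the conjunct in which $c'$ is the type of $Y$ at $Q'$ and $p=\rho(Y)\bmod|P|$. Its three gates are 0, by induction from the root, Lemma 12 and Lemma 14, respectively. A solution containing $i$ matches $(\{i\},1,0)$, so (D1) follows.

Under a challenge $(X,i)$, we claim that $r_Q^{\hat e_Q,\,\rho(X+i)}=1$ for every block $Q$ containing $i$. Each conjunct falls under one of three cases.

- If $c'=\hat e_{Q'}$, its gate $\mathrm{ex}$ is 1 by Lemma 12.
- If $p\not\equiv\rho(X+i)\pmod{|P|}$, its gate $\mathrm{mis}$ is 1, because $U_Q^{\hat e_Q,p}$ contains $F(X+i)$.
- Otherwise its first gate is $r_P^{\hat e_P,\,\rho(X+i)}$, which is 1 by induction from the root.

Since $\hat e_{\{i\}}=1$, (D2) follows.

There are $\mathcal O(M\log M)$ triples $(P,b,p)$. Each accounts for $\mathcal O(L)$ gates in $\mathrm{In}$, $\mathrm{Out}$, $U$ and the conjunctions above. As $M<4n$, Lemmas 12 and 15 give a total of $\mathcal O(nL\log n)$. □

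## 6. The Size of GAC Encodings

### 6.1 Upper Bounds

*Proof of Theorem 2.* If $t\le\sqrt n$, group the variables by the bit length of their coefficients, and apply Proposition 16 to each of the $t$ groups.

If $t>\sqrt n$, split the variables into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$. In this case $\sqrt n<t\le\log a_{max}+1$. So Proposition 10 gives each group a detector with $\mathcal O(n\log n\log(n\,a_{max}))$ gates.

In both cases Proposition 4 yields the encoding. All the circuits are explicit and can be written down in polynomial time. □

The dependence on the coefficients can be removed altogether. Muroga, Toda, and Takasu (1961) proved that every linear threshold function of $n$ variables can be represented with integer weights and threshold of absolute value $2^{\mathcal O(n\log n)}$.

**Corollary 17.** *For every PB constraint with $n\ge2$ variables there exists a consistent and GAC encoding with $\mathcal O(n^{5/2}\log^2n)$ clauses of at most three literals.*

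*Proof.* The required properties depend only on the Boolean function of $C$. Discard the variables on which this function does not depend, and represent it by a $\le$-constraint with coefficients of size $2^{\mathcal O(n\log n)}$. The function is decreasing and depends on each remaining variable, so these coefficients are positive. If fewer than two variables remain, the claim is trivial. Otherwise apply Theorem 2. □

This is an existence statement: we do not claim that the small coefficients can be found in polynomial time. The same substitution turns the bounds of Abío et al. (2012) and Manthey et al. (2014) into $\mathcal O(n^4\log n)$ and $\mathcal O(n^3\log^3n)$, respectively.

When the coefficients are of comparable size, the encoding is almost linear in the length of the constraint, however long the coefficients are.

**Corollary 18.** *Fix $c>0$. If the ratio of the largest to the smallest coefficient is at most $n^c$, the encoding has $\mathcal O(n\log^2n\log(n\,a_{max}))$ clauses. For every $W$, this bound holds with probability at least $1-1/n$ if the coefficients are drawn uniformly from $\{1,\dots,W\}$.*

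*Proof.* In the first case $t\le c\log n+2$. In the second, each coefficient is at most $W/n^2$ with probability at most $1/n^2$. So the ratio is at most $n^2$ with probability at least $1-1/n$. □

### 6.2 A Lower Bound

A standard counting argument shows that the product of $n$ and the bit length cannot be avoided, up to a logarithmic factor.

**Theorem 19.** *For all integers $n$ and $\ell$ with $1\le\ell\le n/3$, there is a PB constraint with $n$ variables and all coefficients in $[2^\ell,2^{\ell+1})$ such that every CNF encoding of it has $\Omega(n\ell/\log n)$ literal occurrences.*

*Proof.* Let $w=2^\ell$. For $b_1,\dots,b_{n-2\ell}\in\{0,\dots,w-1\}$, consider the constraint
$$\sum_{k=1}^{n-2\ell}(w+b_k)\,u_k+\sum_{j=0}^{\ell-1}\big((w+2^j)\,v_j+w\,v_j'\big)\le(\ell+2)w-1 .$$
Set a single $u_k$ to true, together with exactly one variable of each pair $v_j,v'_j$. The constraint then holds if and only if $\sum_j2^jv_j\le w-1-b_k$. So the Boolean function determines every $b_k$, and the family has at least $2^{n\ell/3}$ different functions.

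These functions are satisfiable, so their encodings have no empty clause. Up to renaming auxiliary variables, there are at most $(4(n+s)+1)^s$ such formulas with at most $s$ literal occurrences. Indeed, it suffices to list the literals, each with a flag marking the end of a clause. If all functions of the family have encodings of this length, then $s\log(4(n+s)+1)\ge n\ell/3$. Either $s>n^2$ or the logarithm is $\mathcal O(\log n)$, and the claim follows in both cases. □

These constraints have $t=1$, so for $\ell=\Omega(\log n)$ Theorem 2 encodes them with $\mathcal O(n\ell\log n)$ literal occurrences. Taking $\ell=\lfloor n/3\rfloor$ also shows that the exponent $5/2$ in Corollary 17 cannot be lowered below 2.

## 7. Related Work

Encodings that track partial sums directly are GAC, but they are not polynomial in the binary size of the constraint. They include decision diagrams (Eén & Sörensson, 2006; Abío et al., 2012), the sequential weight counter (Hölldobler, Manthey, & Steinke, 2012) and the generalized totalizer (Joshi, Martins, & Manquinho, 2015).

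Eén and Sörensson (2006) also proposed counting each digit position with a sorting network and passing carries upward. Beimel and Weinreb (2006) showed that weighted threshold functions have polynomial monotone circuits. The watchdog of Bailleux et al. (2009) uses unary carries together with an added constant, our $\kappa$, and obtains GAC from one watchdog per variable. Abío et al. (2012) likewise use one decision diagram per variable, after decomposing the coefficients. Manthey et al. (2014) reduce the size with sorting and merging networks. Abío, Mayer-Eichberger, and Stuckey (2020) survey these encodings. For the special case of cardinality constraints, see Krapivin, Przybocki, and Subercaseaux (2026). Table 1 lists the polynomial GAC bounds for PB constraints.

| Encoding | Reference | Clauses |
|---|---|---|
| Watchdog | Bailleux et al. (2009) | $\mathcal O(n^3\log n\log a_{max})$ |
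| Decomposed ROBDDs | Abío et al. (2012) | $\mathcal O(n^3\log a_{max})$ |
| Binary merger | Manthey et al. (2014) | $\mathcal O(n^2\log^2n\log a_{max})$ |
| Detectors | Theorem 2 | $\mathcal O(\min\{t,\sqrt n\}\,n\log n\log(n\,a_{max}))$ |
| Detectors (existence only) | Corollary 17 | $\mathcal O(n^{5/2}\log^2n)$ |

Table 1: Polynomial GAC encodings of PB constraints.

Several of our tools are borrowed. The carries of Lemma 6 are those of the watchdog. The link between unit propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska, and Walsh (2009). Registers use the standard dual-rail simulation of negation. That knowledge of the number of true inputs lets a monotone circuit imitate a general one goes back to the slice functions of Berkowitz (1982). The checksum $\rho$ is the one with which Varshamov and Tenengolts (1965) locate a single asymmetric error, and Subsection 5.3 routes along a butterfly network.

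What we add is the sharing of the carries among the variables of a group. In Section 4 it comes from the decomposition (2) and the recurrence (3), and in Section 5 from shifting the counters by the checksum.

## 8. Conclusions and Future Work

A separate test for each variable is not needed to obtain GAC: $\mathcal O(\min\{t,\sqrt n\})$ detectors suffice, each of size almost linear in $n\log(n\,a_{max})$. Hence subcubic GAC encodings exist for all PB constraints. For coefficients of one bit length between $\log n$ and $n/3$, the length of the encoding is worst-case optimal up to $\mathcal O(\log^2n)$.

The results are asymptotic, and we have not evaluated the encoding experimentally. The sorting networks of Ajtai et al. have very large constants. Those of Batcher (1968) can replace them at the cost of one more factor $\log n$.

The worst-case total length of a GAC encoding now lies between $\Omega(n^2/\log n)$ and $\mathcal O(n^{5/2}\log^2n)$, and closing this gap remains open. A natural case to study next has about $\sqrt n$ bit lengths, each shared by about $\sqrt n$ coefficients.
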